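# A converse convergence theorem for gap function methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gap function methods for differentiable equilibrium problems on a compact convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior. These methods solve all strictly ∇-monotone problems when the regularizing bifunction is itself ∇-monotone. We prove that this assumption on the regularizer is also necessary. Suppose that it fails at one pair of points, and fix the regularization parameter. Then there is a smooth strongly ∇-monotone problem on which, from an open set of starting points, all sufficiently accurate runs stay away from the solution, whatever stepsizes in $[0,1]$ are chosen. There is also a strongly monotone variational inequality whose gap function has a nonglobal local minimum. As consequences, we find the sharp threshold on the regularization parameter for a given constant of strong ∇-monotonicity, and we show that every nonquadratic Bregman distance with a strongly convex $C^2$ kernel fails on some problem.

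**Keywords:** Equilibrium problem, gap function, ∇-monotonicity, inexact method, Bregman distance.

**AMS Subject classification:** 90C33, 90C30.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be convex and let $f$ be a real function on $C\times C$. The associated *equilibrium problem* is

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge0,\qquad\forall\,y\in C. \tag{EP}$$

Gap function methods solve (EP) by minimizing $f(x,\cdot)+\alpha h(x,\cdot)$ over $C$ at the current point $x$, where $h$ is a regularizer and $\alpha>0$. The minimizer gives a search direction, and the optimal value gives a merit function.

This approach was developed for variational inequalities in [8, 14, 15] and extended to (EP) in [4, 12]. Di Lorenzo, Passacantando and Sciandrone [6] showed that it tolerates inexact minimization when a nonmonotone line search is used. A recent variant with scaled quadratic regularizers is studied in [1].

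Most of the assumptions on $h$ in [6] ensure that the merit function is smooth and vanishes exactly at the solutions. The exception is the *∇-monotonicity* condition

$$\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle\ge0,\qquad\forall\,x,y\in C, \tag{1}$$

which is condition (4) there. It is used only to show that one particular direction decreases one particular merit function. One might therefore hope to remove it by changing the line search, or to require it only on average along the iterates.

In this paper we ask which regularizers can be used when the stepsizes may be chosen freely in $[0,1]$. We prove that, for $n\ge2$ and fixed $\alpha$, the regularizers that work on all strongly ∇-monotone problems are exactly those satisfying (1). Any violation of (1), however small and however far from the diagonal $x=y$, can be turned into a region that contains no solution and that sufficiently accurate iterations cannot leave. Changing the direction does not repair the merit function either, since it can then have nonglobal local minima.

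Several earlier results are related to ours. Bigi and Passacantando [5] compare the monotonicity conditions used by algorithms for (EP), all of which enter as sufficient conditions. Alvarez, Bolte and Brahic [2] characterize Hessian metrics by the existence of a specific family of Lyapunov functions. Mertikopoulos and Sandholm [13] use those functions to prove convergence of the corresponding continuous dynamics in strictly contractive games. Our converse does not prescribe a Lyapunov function.

The form of our statement recalls the converse passivity theorems of control theory, where stability against all passive systems forces passivity [10] (see [7, 11] for game dynamics). There the destabilizing system is allowed to have memory, whereas here it must be a fixed bifunction, convex in its second argument. The energy balance along a closed curve in Lemma 3.1 follows the classical idea of Pontryagin and Melnikov (see [9]). We are not aware of an earlier proof that (1) is necessary for convergence.

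Section 2 recalls the method and the known convergence result. Section 3 proves the converse. Section 4 gives consequences for Bregman distances and for the assumptions on $f$, and discusses the limits of the result.

Throughout, $C$ is compact and convex with nonempty interior. A bifunction $f$ is *admissible* if it is continuously differentiable near $C\times C$ and, for each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex on $C$. A *regularizer* is an admissible bifunction $h$ such that, for $x\in C$, $\nabla_yh(x,x)=0$ and $h(x,\cdot)$ is strongly convex on $C$, with a modulus independent of $x$. Condition (1) is not part of this definition.

## 2 Preliminary background

Let $f$ be admissible, $h$ a regularizer and $\alpha>0$. The *gap function* is

$$\varphi_\alpha(x)=-\min_{y\in C}\{f(x,y)+\alpha h(x,y)\}. \tag{2}$$

We write $y_\alpha(x)$ for the unique minimizer, and $Y^\varepsilon_\alpha(x)$ for the set of points of $C$ whose objective value is within $\varepsilon$ of the minimum. The function $\varphi_\alpha$ is nonnegative and continuously differentiable on $C$, with

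$$\nabla\varphi_\alpha(x)=-\nabla_x(f+\alpha h)(x,y_\alpha(x)).$$

A point $x\in C$ solves (EP) if and only if $\varphi_\alpha(x)=0$, or equivalently $y_\alpha(x)=x$ (see [6, 12]).

**Definition 2.1** ([4]). For a differentiable bifunction $g$, set
$$Dg(x,y)=\langle\nabla_xg(x,y)+\nabla_yg(x,y),y-x\rangle .$$
We call $g$ *∇-monotone* if $Dg\ge0$ on $C\times C$, and *strictly ∇-monotone* if the inequality is strict for $x\ne y$. It is *strongly ∇-monotone with constant $\tau>0$* if $Dg(x,y)\ge\tau\|y-x\|^2$ on $C\times C$.

The operator $D$ is linear and vanishes on functions of $y-x$. In particular, $h(x,y)=\|y-x\|^2$ satisfies (1).

We study iterations of the form

$$x^{k+1}=x^k+t_k(y^k-x^k),\qquad y^k\in Y_\alpha^{\varepsilon_k}(x^k),\quad t_k\in[0,1]. \tag{3}$$

The Inexact Algorithm (IA) of [6] is one of them. It takes $\beta,\gamma\in(0,1)$ and $0<\varepsilon_k<\delta_k$ with $\sum_k\delta_k<\infty$. With $d^k=y^k-x^k$, its stepsize is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
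$$\varphi_\alpha^{\varepsilon_k}(x^k+td^k)\le\varphi_\alpha^{\varepsilon_k}(x^k)-\beta t^2\|d^k\|^2+\delta_k .$$
Here $\varphi^\varepsilon_\alpha(x)$ is the approximation of (2) given by the computed point of $Y^\varepsilon_\alpha(x)$.

**Theorem 2.1** ([6, Theorems 2.1 and 3.1]; part (a) is from [4, 12]). *Suppose that $f+\alpha h$ is strictly ∇-monotone.*

*(a) If $x\in C$ is not a solution, then $\langle\nabla\varphi_\alpha(x),y_\alpha(x)-x\rangle<0$. Hence every local minimizer of $\varphi_\alpha$ on $C$ solves (EP).*

*(b) Every cluster point of a sequence generated by IA solves (EP).*

The cited proofs use the bifunctions only on $C\times C$, and they assume that $f$ is strictly ∇-monotone and that $h$ satisfies (1). To obtain the version above, apply them to $f+\alpha h-m\|y-x\|^2$, with regularizer $\|y-x\|^2$ and a small parameter $m>0$. This leaves problem (2) unchanged.

The next definition describes a failure that does not depend on the stepsize rule.

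**Definition 2.2.** A *trap* for $(f,h,\alpha)$ is a compact set $T\subseteq C$ with nonempty interior that contains no solution of (EP) and satisfies, for some $\varepsilon>0$,
$$[x,y]\subseteq T\qquad\text{for all }x\in T,\ y\in Y_\alpha^\varepsilon(x).$$

If $x^0\in T$ and $\varepsilon_k\le\varepsilon$ for all $k$, then every sequence (3) remains in $T$. It stays at a positive distance from the solution set even if the stepsizes are chosen with knowledge of a solution.

Our traps arise from problems of a simple form.

**Definition 2.3.** A bifunction is *elementary* if it can be written as
$$e(x,y)=\langle M(x-c),y-x\rangle+B(y-x),$$
where $M+M^T$ is positive definite and $B:\mathbb R^n\to\mathbb R$ is convex and $C^\infty$, with $B(0)=0$ and $\nabla B(0)=0$.

Since $De(x,y)=\langle M(y-x),y-x\rangle$, elementary bifunctions are strongly ∇-monotone. Their equilibrium problems have the same solutions as the variational inequality with operator $M(x-c)$. In particular, if $c\in C$, then $c$ is the only solution.

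## 3 Necessity of ∇-monotonicity

In this section we construct a trap from a single violation of ∇-monotonicity. For later use we allow a fixed admissible term $f_0$, and we treat a whole interval $I=[\alpha_1,\alpha_2]\subset(0,\infty)$ of parameters at once. Set $g_\alpha=f_0+\alpha h$. We assume that $n\ge2$ and that some $\bar x,\bar y\in C$ satisfy

$$Dg_\alpha(\bar x,\bar y)<0,\qquad\forall\,\alpha\in I. \tag{4}$$

The idea is as follows. A large skew-symmetric term makes the iterates rotate, and the convex function $B$ prescribes their speed at each angle. Neither term contributes to $D$. Where the speed is small, $g_\alpha$ has little effect per unit length, because $Dg_\alpha(x,y)=o(\|y-x\|)$. We therefore make the motion slow everywhere except on a short arc through $\bar x$, where the velocity is close to $\bar y-\bar x$. Over a full turn, the violation (4) then dominates.

We first normalize the geometry. By continuity we may take $\bar x,\bar y\in\operatorname{int}C$, and (4) gives $\bar x\ne\bar y$. Choose a plane through these points and, in it, a small circle tangent at $\bar x$ to the line joining them. Translations, orthogonal maps and dilations preserve (4), traps and elementary bifunctions. We may thus assume that:

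- the plane is $\Pi=\mathbb R^2\times\{0\}$, which we identify with $\mathbb R^2$;
- $C$ contains the ball of radius $3$ centered at the origin;
- $\bar x=(1,0)$ and $\bar y=(1,\bar\sigma)$, with $\bar\sigma>0$.

The two lemmas below concern the planar set $C_0=C\cap\Pi$, whose interior is taken in $\Pi$. Let $\nu(\theta)=(\cos\theta,\sin\theta)$ and let $J$ be the rotation by $\pi/2$, so that $\nu'=J\nu$. Angles are taken modulo $2\pi$.

**Lemma 3.1.** *There are smooth periodic functions $\sigma>0$ and $E_\alpha$, with $\min\sigma\le1$ and $E_\alpha$ affine in $\alpha$, such that $v=\sigma\nu'$ satisfies $\nu(\theta)+v(\theta)\in\operatorname{int}C_0$ and*

$$E_\alpha'(\theta)<Q_\alpha(\theta):=\big\langle\nabla_yg_\alpha\big(\nu(\theta),\nu(\theta)+v(\theta)\big),v'(\theta)\big\rangle \tag{5}$$

*for all $\theta$ and all $\alpha\in I$.*

*Proof.* Since (5) is affine in $\alpha$, it suffices to treat $\alpha\in\{\alpha_1,\alpha_2\}$ with a common $\sigma$ and then interpolate. Put
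$$P_\alpha(\theta,s)=\big\langle(\nabla_xg_\alpha+\nabla_yg_\alpha)\big(\nu(\theta),\nu(\theta)+s\nu'(\theta)\big),\nu'(\theta)\big\rangle .$$
We have $P_\alpha(\theta,0)=0$ because $g_\alpha$ vanishes on the diagonal, and $P_\alpha(0,\bar\sigma)<0$ by (4). Choose $\theta_0\in(0,\pi)$ such that, for $|\theta|\le\theta_0$,
$$P_\alpha(\theta,\bar\sigma)<0\qquad\text{and}\qquad\nu(\theta)+\bar\sigma\nu'(\theta)\in\operatorname{int}C_0 .$$

Let $\chi_j$ be smooth functions with values in $[0,1]$, supported in the arc $(-\theta_0,\theta_0)$ and converging pointwise to its indicator. Set $\sigma_j=\bar\sigma\chi_j+1/j$. The curves $\nu+\bar\sigma\chi_j\nu'$ lie in a fixed compact subset of $\operatorname{int}C_0$, so $\nu+\sigma_j\nu'$ lies in $\operatorname{int}C_0$ for large $j$. By dominated convergence,
$$\int_0^{2\pi}P_\alpha(\theta,\sigma_j(\theta))\,d\theta\ \longrightarrow\ \int_{-\theta_0}^{\theta_0}P_\alpha(\theta,\bar\sigma)\,d\theta<0 .$$
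Take $\sigma=\sigma_j$ with $j$ large enough that the integral on the left is negative. Since
$$\frac{d}{d\theta}\,g_\alpha(\nu,\nu+v)=P_\alpha(\theta,\sigma(\theta))+Q_\alpha(\theta),$$
the continuous function $Q_\alpha$ has a positive mean $m_\alpha$.

Approximate $Q_\alpha$ uniformly by a trigonometric polynomial with error less than $m_\alpha/2$, and subtract from this polynomial its mean. The result is strictly smaller than $Q_\alpha$ and has a periodic primitive, which we take as $E_\alpha$. □

Choose $N$ such that, for $\alpha\in I$, on $C_0\times C_0$,
$$|g_\alpha|\le N,\qquad(\max\sigma)\,\|\nabla_yg_\alpha\|\le N .$$
After adding a constant to $E_\alpha$, we can fix $L$ such that

$$N<E_\alpha(\theta)<L-N,\qquad\forall\,\theta,\ \forall\,\alpha\in I. \tag{6}$$

Each nonzero $d\in\mathbb R^2$ is uniquely of the form $\lambda v(\theta)$ with $\lambda>0$. This defines a positively homogeneous function $\lambda(d)$, with $\lambda(0)=0$. For $\Lambda>0$ set
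$$B_\Lambda(d)=\Lambda\|d\|+L\max\{\lambda(d)-1,0\},$$
$$e_\Lambda(x,y)=-\Lambda\langle Jx,y-x\rangle+B_\Lambda(y-x).$$
A function $\|d\|k(\theta)$, with $k$ smooth and periodic, is convex when $k+k''\ge0$. Taking $k=\Lambda+L/\sigma$ shows that, for large $\Lambda$, $B_\Lambda$ is the maximum of two convex functions.

Next define
$$p_\alpha(\theta)=1+\frac{E_\alpha(\theta)}{\Lambda\sigma(\theta)},\qquad K_\alpha=\{x\in\mathbb R^2:\ \langle x,\nu(\theta)\rangle\le p_\alpha(\theta)\ \ \forall\,\theta\}.$$
For large $\Lambda$ we have $1<p_\alpha<2$, $|p_\alpha'|\le1$ and $p_\alpha+p_\alpha''>0$ for all $\alpha\in I$. Then $K_\alpha$ is a smooth strictly convex body with boundary curve $p_\alpha\nu+p_\alpha'\nu'$. It contains the unit disc and lies in the disc of radius $2$. Its gauge
$$\psi_\alpha(x)=\inf\{s>0:\ x\in sK_\alpha\}$$
is convex, and $\psi_\alpha(x)$ and $\nabla\psi_\alpha(x)$ are continuous in $(\alpha,x)$ for $x\ne0$.

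We call a pair $(x,y)$ of points of $\mathbb R^2$, with $x\ne0$, *$\alpha$-outward* if $y\ne x$ and at least one of the following holds:

1. $\psi_\alpha>1$ on the segment $[x,y]$;
2. $\langle\nabla\psi_\alpha(x),y-x\rangle>0$.

This is an open condition on $(\alpha,x,y)$. If it holds and $\psi_\alpha(x)\ge1$, then convexity gives $\psi_\alpha\ge1$ on $[x,y]$.

**Lemma 3.2.** *For all sufficiently large $\Lambda$ the following holds. If $\alpha\in I$, $x\in C_0$, $\psi_\alpha(x)\ge1$, and $y$ minimizes $e_\Lambda(x,\cdot)+g_\alpha(x,\cdot)$ over $C_0$, then $(x,y)$ is $\alpha$-outward.*

*Proof.* Suppose that there are counterexamples $(\alpha,x,y)$ along a sequence $\Lambda\to\infty$. We omit the index of the sequence. Write $x=r\nu(\vartheta)$, where $r\ge1$, and set
$$b(\theta)=p_\alpha(\theta)-\langle x,\nu(\theta)\rangle .$$
Since $\langle Jx,\nu'\rangle=\langle x,\nu\rangle$, the objective at a feasible point $x+\lambda v(\theta)$ equals

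$$\lambda\big[\Lambda\sigma(\theta)b(\theta)-E_\alpha(\theta)\big]+L\max\{\lambda-1,0\}+g_\alpha(x,x+\lambda v(\theta)). \tag{7}$$

From now on $(\lambda,\theta)$ are the coordinates of the minimizer $y$. If $y=x$, we take $\lambda=0$ and $\theta=\vartheta+\pi$.

We have $b(\theta)\ge0$. This is clear if $y=x$. Otherwise, $b(\theta)<0$ would mean that the line through $x$ and $y$ misses $K_\alpha$, and the pair would be outward. Hence
$$A:=\Lambda\sigma(\theta)b(\theta)\ge0 .$$
Moreover $\lambda\le1$, since otherwise replacing $\lambda$ by $1$ would preserve feasibility and lower (7) by at least $(\lambda-1)(L-E_\alpha(\theta)-N)>0$. By (6), the optimal value is at least $-L$.

*Step 1: $r\to1$.* Let $r_1=\min\{r,2\}$, $\theta_1=\vartheta+\arccos(r_1/r)$ and $\sigma_0=\min\sigma$. Then $x=r_1\nu(\theta_1)-s\nu'(\theta_1)$ for some $s\ge0$. The point $x+\sigma_0\nu'(\theta_1)$ lies between $x$ and the point $r_1\nu(\theta_1)+\sigma_0\nu'(\theta_1)$, which has norm less than $3$. It is therefore feasible.

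Since $\lambda(\sigma_0\nu'(\theta_1))\le1$, its objective value is at most $-\Lambda\sigma_0(r_1-1)+N$. Thus $\Lambda\sigma_0(r_1-1)\le L+N$, and $r\to1$.

*Step 2: the limit of the minimizers.* Pass to a subsequence on which
$$(\alpha,\vartheta,\theta,\lambda)\to(\alpha_*,\vartheta_*,\theta_*,\lambda_*).$$
Since $x\notin\operatorname{int}K_\alpha$, there is an angle $\theta_2$ with $b(\theta_2)\le0$. Then $r\cos(\theta_2-\vartheta)\ge1$, so $\theta_2\to\vartheta_*$. By Lemma 3.1, the point $x+v(\theta_2)$ is eventually feasible. Comparing it with $y$ gives

$$\lambda A-\lambda E_\alpha(\theta)+g_\alpha(x,y)\le-E_\alpha(\theta_2)+g_\alpha(x,x+v(\theta_2)). \tag{8}$$

Consider
$$m(s)=-sE_{\alpha_*}(\vartheta_*)+g_{\alpha_*}\big(\nu(\vartheta_*),\nu(\vartheta_*)+sv(\vartheta_*)\big),\qquad s\in[0,1].$$
We have $m(0)=0$, and $m$ is strictly decreasing by (6). The right side of (8) tends to $m(1)<0$. If $\lambda_*=0$, the left side has a nonnegative lower limit, which is impossible.

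Hence $\lambda_*>0$, and (8) shows that $A$ is bounded. It follows that $b(\theta)\to0$, so $\cos(\theta_*-\vartheta_*)=1$ and $\theta_*=\vartheta_*$. Now (8) yields
$$0\le\limsup\lambda A\le m(1)-m(\lambda_*)\le0 .$$
Therefore $\lambda_*=1$, $A\to0$, and $y\to\nu(\theta_*)+v(\theta_*)\in\operatorname{int}C_0$.

*Step 3: the direction points outward.* Eventually $\lambda>0$ and $y$ is interior, so the derivative of (7) with respect to $\theta$ vanishes:
$$\Lambda\sigma(\theta)b'(\theta)=E_\alpha'(\theta)-\langle\nabla_yg_\alpha(x,y),v'(\theta)\rangle-\frac{\sigma'(\theta)}{\sigma(\theta)}A .$$
The right side tends to $E_{\alpha_*}'(\theta_*)-Q_{\alpha_*}(\theta_*)$, which is negative by (5). Thus eventually $b'(\theta)<0$ and $0\le b(\theta)\le1$.

With all functions evaluated at $\theta$, put
$$\hat x=x+b'\nu'=(p_\alpha-b)\nu+p_\alpha'\nu' .$$
This point lies between $p_\alpha\nu+p_\alpha'\nu'\in K_\alpha$ and $p_\alpha'\nu'\in K_\alpha$, so $\hat x\in K_\alpha$. Also, $x-\hat x$ is a positive multiple of $y-x\neq0$.

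The midpoint $\tilde x$ of $[\hat x,x]$ satisfies $\psi_\alpha(\tilde x)<\psi_\alpha(x)$. This follows from convexity of $\psi_\alpha$ if $\psi_\alpha(x)>1$, and from strict convexity of $K_\alpha$ if $\psi_\alpha(x)=1$. Hence
$$\langle\nabla\psi_\alpha(x),x-\tilde x\rangle\ge\psi_\alpha(x)-\psi_\alpha(\tilde x)>0 .$$
So $(x,y)$ is outward, a contradiction. □

It remains to make the planar problem smooth and strongly ∇-monotone, and to extend it to $\mathbb R^n$.

**Theorem 3.1.** *Let $n\ge2$, let $f_0$ be admissible, let $h$ be a regularizer, and let $I\subset(0,\infty)$ be a compact interval. If (4) holds at some pair $\bar x,\bar y\in C$, then there is an elementary bifunction $e$, with $c\in\operatorname{int}C$, such that $(f_0+e,h,\alpha)$ has a trap for every $\alpha\in I$.*

*Proof.* Fix $\Lambda$ large enough for all the statements above. The function $B_\Lambda$ is convex, nonnegative and Lipschitz continuous. Convolve $\max\{B_\Lambda-1/j,0\}$ with a nonnegative mollifier of sufficiently small support. This gives convex $C^\infty$ functions $B_j$ that vanish near the origin and converge uniformly to $B_\Lambda$.

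Write $x=(x_\Pi,x_\perp)\in\mathbb R^2\times\mathbb R^{n-2}$, omitting the second component if $n=2$, and set
$$e_j(x,y)=\langle j^{-1}x_\Pi-\Lambda Jx_\Pi,\,y_\Pi-x_\Pi\rangle+B_j(y_\Pi-x_\Pi)+j\big(\|y_\perp\|^2-\|x_\perp\|^2\big).$$
The last term equals $2j\langle x_\perp,y_\perp-x_\perp\rangle+j\|y_\perp-x_\perp\|^2$. Hence $e_j$ is elementary, with $c=0$.

For $f=f_0+e_j$, the objective in (2) is, up to a term independent of $y$, of the form $G_{j,\alpha}(x,y)+j\|y_\perp\|^2$, where
$$G_{j,\alpha}(x,y)\to e_\Lambda(x_\Pi,y_\Pi)+g_\alpha(x,y)$$
uniformly on $I\times C\times C$. Let $N_1$ be a common bound for $|G_{j,\alpha}|$. Comparison with the feasible point $0$ shows that

$$j\|y_\perp\|^2\le2N_1+1,\qquad\forall\,x\in C,\ y\in Y^{1/j}_\alpha(x). \tag{9}$$

Define
$$T_{j,\alpha}=\{x\in C:\ \psi_\alpha(x_\Pi)\ge1,\ \ j\|x_\perp\|^2\le2N_1+1\}.$$
This set is compact, and every point of $\Pi$ of norm $5/2$ is interior to it.

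We claim that, for large $j$, the pair $(x_\Pi,y_\Pi)$ is $\alpha$-outward whenever $\alpha\in I$, $x\in T_{j,\alpha}$ and $y\in Y_\alpha^{1/j}(x)$. Otherwise there are counterexamples $(\alpha^j,x^j,y^j)$ converging, along a subsequence, to some $(\alpha,x,y)$. By (9) and the definition of $T_{j,\alpha}$, we have $x,y\in C_0$ and $\psi_\alpha(x)\ge1$. For every $w\in C_0$,
$$G_{j,\alpha^j}(x^j,y^j)\le G_{j,\alpha^j}(x^j,w)+1/j .$$
In the limit, $y$ minimizes $e_\Lambda(x,\cdot)+g_\alpha(x,\cdot)$ over $C_0$. By Lemma 3.2, $(x,y)$ is $\alpha$-outward. This condition is open, which contradicts the choice of the counterexamples and proves the claim.

Fix such a $j$, and let $x\in T_{j,\alpha}$ and $y\in Y_\alpha^{1/j}(x)$. The claim gives $\psi_\alpha\ge1$ on $[x_\Pi,y_\Pi]$. Together with (9) and convexity, this gives $[x,y]\subseteq T_{j,\alpha}$. The claim also gives $y_\alpha(x)\ne x$, so $x$ is not a solution. Thus $T_{j,\alpha}$ is a trap, with $e=e_j$ and $\varepsilon=1/j$. □

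### 3.1 On the local minima of the gap function

Theorem 3.1 concerns methods that keep the direction $y_\alpha(x)-x$ and change the stepsize rule. One could instead keep $\varphi_\alpha$ and minimize it along other directions. The next result shows that this also requires (1).

**Proposition 3.1.** *Let $h$ be a regularizer violating (1), and let $\alpha>0$. There is a strongly monotone $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ such that, for $f(x,y)=\langle F(x),y-x\rangle$, the function $\varphi_\alpha$ has a strict local minimizer in $\operatorname{int}C$ that does not solve (EP).*

*Proof.* Take $\bar x,\bar y\in\operatorname{int}C$ with $Dh(\bar x,\bar y)<0$. Set $d=\bar y-\bar x$, $w(x)=-\alpha h(x,x+d)$ and $q=\nabla w(\bar x)$. Then $\langle q,d\rangle>0$, so the BFGS update of the identity,
$$M=\mathrm{Id}-\frac{dd^T}{\|d\|^2}+\frac{qq^T}{\langle q,d\rangle},$$
is symmetric and positive definite, with $Md=q$.

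The function
$$R(x)=w(x)-w(\bar x)-\langle q,x-\bar x\rangle-\|x-\bar x\|^2$$
vanishes at $\bar x$ together with its gradient. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. For small $\eta>0$ put $R_\eta(x)=\chi((x-\bar x)/\eta)R(x)$, extended by zero. Then $\sup\|\nabla R_\eta\|\to0$ as $\eta\to0$. Hence
$$F(x)=-\alpha\nabla_yh(\bar x,\bar y)+M(x-\bar x)+R_\eta(x)\frac{d}{\|d\|^2}$$
is strongly monotone for small $\eta$.

Since $F(\bar x)+\alpha\nabla_yh(\bar x,\bar y)=0$, we have $y_\alpha(\bar x)=\bar y\ne\bar x$, so $\bar x$ is not a solution. For $x$ near $\bar x$ the point $x+d$ is feasible, and therefore
$$\varphi_\alpha(x)\ge-\langle F(x),d\rangle+w(x)=\varphi_\alpha(\bar x)+\|x-\bar x\|^2 .\qquad\square$$

We can now state the characterization.

**Theorem 3.2.** *Let $n\ge2$, let $h$ be a regularizer and let $\alpha>0$. The following are equivalent.*

*(a) The regularizer $h$ satisfies (1).*

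*(b) For every admissible strictly ∇-monotone $f$, all cluster points of every sequence generated by IA solve (EP).*

*(c) There is no elementary $f$ for which $(f,h,\alpha)$ has a trap.*

*(d) For every variational inequality on $C$ with a strongly monotone $C^1$ operator, all local minimizers of $\varphi_\alpha$ on $C$ are solutions.*

*Proof.* By Theorem 2.1, (a) implies (b) and (d). If an elementary problem has a trap, a run of IA that starts there with small tolerances has all its cluster points in the trap. So (b) implies (c). Theorem 3.1, with $f_0=0$ and $I=\{\alpha\}$, shows that (c) implies (a). Proposition 3.1 shows that (d) implies (a). □

Thus, if some choice of stepsizes solves every elementary problem from every starting point with exact subproblem solutions, then the line search of [6] already works for all strictly ∇-monotone problems.

## 4 Consequences and examples

**The range of the regularization parameter**

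A regularizer violating (1) can still be used when $f$ compensates for it. Define
$$\mu(h)=\sup_{x,y\in C,\ x\ne y}\frac{\max\{-Dh(x,y),0\}}{\|y-x\|^2}\in[0,+\infty].$$

**Corollary 4.1.** *Let $n\ge2$, let $h$ be a regularizer and let $\tau>0$.*

*(a) If $\alpha\mu(h)<\tau$, then the conclusions of Theorem 2.1 hold for every admissible $f$ that is strongly ∇-monotone with constant $\tau$.*

*(b) If $\alpha_1\mu(h)>\tau$ and $\alpha_2\ge\alpha_1$, then there is one elementary $f$, strongly ∇-monotone with constant $\tau$, for which $(f,h,\alpha)$ has a trap for every $\alpha\in[\alpha_1,\alpha_2]$.*

*Proof.* In case (a), $f+\alpha h$ is strictly ∇-monotone. In case (b), take $f_0(x,y)=\tau\langle x,y-x\rangle$. Some pair satisfies $\tau\|\bar y-\bar x\|^2+\alpha_1Dh(\bar x,\bar y)<0$, so (4) holds on $[\alpha_1,\alpha_2]$. The bifunction $f_0+e$ given by Theorem 3.1 is elementary and strongly ∇-monotone with constant $\tau$. □

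The threshold is therefore exactly $\tau/\mu(h)$. We make no claim at the threshold itself.

**Bregman and logarithmic-quadratic distances**

Let $\omega$ be $C^2$ near $C$ and strongly convex on $C$. Its Bregman distance
$$h(x,y)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$$
is a regularizer.

**Corollary 4.2.** *Let $n\ge2$. If $\omega$ is not a quadratic polynomial on $C$, then for every compact interval $I\subset(0,\infty)$ there is an elementary $f$ such that $(f,h,\alpha)$ has a trap for all $\alpha\in I$.*

*Proof.* By Theorem 3.1, it suffices to show that (1) forces $\omega$ to be quadratic. Given $x,x+d\in C$, let $k(s)=\langle\nabla^2\omega(x+sd)d,d\rangle$, and let $s_0$ maximize $k$ on $[0,1]$. For $s\in[0,1]$, condition (1) gives
$$0\le Dh(x+s_0d,x+sd)=(s-s_0)\int_{s_0}^s\big(k(t)-k(s_0)\big)\,dt .$$
Hence $k$ is constant. So $\omega$ agrees on $C$ with its second-order Taylor polynomial at $x$. □

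This is consistent with the convergence of the Hessian dynamics in [2, 13]. Those dynamics correspond formally to letting $\alpha\to\infty$ after the problem is fixed, whereas here the range of $\alpha$ is fixed first.

For example, take $C=[l,u]^n$ with $0<l<u$, and the entropic distance
$$h(x,y)=\sum_{i=1}^n\big[y_i\log(y_i/x_i)-y_i+x_i\big].$$
With $d=y-x$,
$$-Dh(x,y)=\sum_{i=1}^n d_i^2\int_0^1\Big(\frac1{x_i}-\frac1{x_i+sd_i}\Big)\,ds .$$
Each integral is largest at $x_i=l$, $d_i=u-l$. Hence
$$\mu(h)=\frac1l-\frac{\log(u/l)}{u-l}.$$
On $[1,2]^n$ the threshold of Corollary 4.1 is $\tau/(1-\log2)$.

In contrast, consider the logarithmic-quadratic distance of [3],
$$h(x,y)=\sum_{i=1}^n\big[(y_i-x_i)^2+x_i^2\log(x_i/y_i)+x_iy_i-x_i^2\big].$$
It has all the properties in Theorem 3.2 when $C$ lies in the open positive orthant, because
$$Dh(x,y)=\sum_{i=1}^n d_i^4\int_0^1\frac{s^2}{(x_i+sd_i)^2}\,ds\ge0 .$$

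**The assumption on $f$**

Theorem 3.1 also characterizes ∇-monotonicity of the problem itself.

**Corollary 4.3.** *Let $n\ge2$, $h(x,y)=\|y-x\|^2$ and $\alpha>0$. An admissible bifunction $f_0$ is ∇-monotone if and only if there is no elementary $e$ for which $(f_0+e,h,\alpha)$ has a trap.*

*Proof.* Here $Dh=0$. If $Df_0\ge0$, Theorem 2.1(b) applies to $f_0+e$ and excludes traps. Otherwise Theorem 3.1 applies. □

Consequently, for this $h$ and fixed $\alpha$, consider any class of admissible bifunctions that contains the elementary ones, is closed under addition and has no traps. Every member of such a class is ∇-monotone.

It is observed in [4, 6] that ∇-monotonicity and the classical monotonicity condition $f(x,y)+f(y,x)\le0$ are independent. Their example, written on $[-3,3]^2$, is $\exp(x_1^2)(y_1^2-x_1^2)$. It is monotone, and it violates ∇-monotonicity at $x_1=1$, $y_1=-3$. Adding a small positive multiple of $\langle x,y-x\rangle$ makes it strongly monotone and preserves the violation. By Corollary 4.3, no convergence hypothesis for (3) at fixed $\alpha$ that is preserved by sums can cover both strongly monotone and strongly ∇-monotone bifunctions.

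**Limits of the result**

The assumption $n\ge2$ is needed for traps. For an elementary problem on an interval, $y_\alpha(x)-x$ points toward the solution whatever the regularizer. A short step from the point of a trap nearest to the solution would leave the trap.

The term $B$ is also needed: statement (c) of Theorem 3.2 cannot be restricted to bifunctions $\langle F(x),y-x\rangle$. To see this, let $h(x,y)=\rho(x)\|y-x\|^2$, where $\rho>0$ is $C^1$, nonconstant on $C$, and satisfies $\langle\nabla\rho(x),y-x\rangle\le\rho(x)$ on $C\times C$. This regularizer violates (1), since
$$Dh(x,y)=\langle\nabla\rho(x),y-x\rangle\|y-x\|^2 .$$

Now let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ strongly monotone and $C^1$, and put $d=y_\alpha(x)-x$. By optimality of $y_\alpha(x)$,
$$\kappa:=-\langle F(x),d\rangle-2\alpha\rho(x)\|d\|^2\ge0 .$$
We have $\varphi_\alpha(x)=\kappa+\alpha\rho(x)\|d\|^2$ and $\langle\nabla\varphi_\alpha(x),d\rangle=-D(f+\alpha h)(x,x+d)-\kappa$. Therefore
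$$\langle\nabla(\rho\varphi_\alpha)(x),d\rangle=-\rho(x)Df(x,x+d)-\big(\rho(x)-\langle\nabla\rho(x),d\rangle\big)\kappa<0$$
whenever $x$ is not a solution. A trap cannot exist, because $\rho\varphi_\alpha$ would have no minimizer on it.

Finally, our traps concern runs in which $\alpha$ stays constant, and the bifunctions we construct are not Nikaido–Isoda functions of games. We leave open which regularizers avoid traps on all strongly ∇-monotone Nash equilibrium problems.

## References

[1] M. Alshahrani, *A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems*, arXiv:2606.22869 (2026).

[2] F. Alvarez, J. Bolte, and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim. 43 (2004), pp. 477–501.

[3] A. Auslender, M. Teboulle, and S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl. 12 (1999), pp. 31–40.

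[4] G. Bigi, M. Castellani, and M. Pappalardo, *A new solution method for equilibrium problems*, Optim. Methods Softw. 24 (2009), pp. 895–911.

[5] G. Bigi and M. Passacantando, *Twelve monotonicity conditions arising from algorithms for equilibrium problems*, Optim. Methods Softw. 30 (2015), pp. 323–337.

[6] D. Di Lorenzo, M. Passacantando, and M. Sciandrone, *A convergent inexact solution method for equilibrium problems*, Optim. Methods Softw. 29 (2014), pp. 979–991.

[7] M.J. Fox and J.S. Shamma, *Population games, stable games, and passivity*, Games 4 (2013), pp. 561–583.

[8] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program. 53 (1992), pp. 99–110.

[9] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, New York, 1983.

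[10] S.Z. Khong and A. van der Schaft, *On the converse of the passivity and small-gain theorems for input–output maps*, Automatica 97 (2018), pp. 58–63.

[11] M.A. Mabrok and J.S. Shamma, *Passivity analysis of higher order evolutionary dynamics and population games*, in Proc. 55th IEEE Conference on Decision and Control, 2016.

[12] G. Mastroeni, *Gap functions for equilibrium problems*, J. Global Optim. 27 (2003), pp. 411–426.

[13] P. Mertikopoulos and W.H. Sandholm, *Riemannian game dynamics*, J. Econom. Theory 177 (2018), pp. 315–364.

[14] J.H. Wu, M. Florian, and P. Marcotte, *A general descent framework for the monotone variational inequality problem*, Math. Program. 61 (1993), pp. 281–300.

[15] D.L. Zhu and P. Marcotte, *An extended descent framework for variational inequalities*, J. Optim. Theory Appl. 80 (1994), pp. 349–366.
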